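# Semiparametric Least Squares with Current Status Data: A Short Proof of the Cube-Root Bound and a Counterexample to Root-n Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ma (2005) states that, in linear regression with current status data, the semiparametric least squares (SLS) estimator has rate $n^{1/3}$ for the error distribution and is $\sqrt n$ consistent and asymptotically normal for the regression parameter. This result cannot be proved at full strength, because it is false. We give regular models, with a uniform index, a linear link and symmetric covariates, in which the error of the regression estimator is $O_p(n^{-\gamma})$ for every $\gamma<4/9$ and for no $\gamma>4/9$. We also give a short proof, without entropy integrals or chaining, of the part that survives. The rate $n^{1/3}$ holds for the fitted probabilities under any design. It holds for the regression parameter under explicit nondegeneracy conditions. It then holds for a Lipschitz error distribution on intervals where the index density is bounded below, after a trimming of the ends that cannot be omitted in general.

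*Key words and phrases:* current status data, isotonic regression, monotone single index model, rate of convergence.

## 1. Introduction

In a current status study, each subject is inspected once, at a time $T$, and the event time $Y$ is seen only through $\Delta=1\{Y\le T\}$. Given a covariate $Z\in\mathbb R^d$, the accelerated failure time model is
$$Y=\beta_0'Z+\varepsilon, \tag{1}$$
where $\varepsilon$ has an unknown distribution function $F_0$. Ma [14] estimates $(\beta_0,F_0)$ by least squares. The main result there has two parts: an $n^{1/3}$ rate for the pair (Lemma 1 of [14]), and asymptotic normality of $\sqrt n(\hat\beta-\beta_0)$ (Lemma 2 of [14]).

Cube-root bounds were obtained by Murphy, van der Vaart and Wellner [15] for the maximum likelihood estimator with $d=1$. The closest work to ours is that of Balabdaoui, Durot and Jankowski [1]. They treat least squares in the monotone single index model by entropy methods, under density conditions on all projections of the design.

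The later literature regards $\sqrt n$ consistency as unresolved. Groeneboom and Hendrickx [11] pose the question for maximum likelihood. Balabdaoui and Groeneboom [2] pose it for least squares, and report an earlier conjecture, based on simulations, that the rate is $n^{9/20}$. Different estimators, built from score equations, are known to be asymptotically normal [2, 3, 11].

This article has two goals. The first is a simple proof of the cube-root bound. The second is to show that the $\sqrt n$ claim fails, and to identify the correct exponent in a family of regular models. No result of [14] is used.

Section 2 gives the estimator, the assumptions and the results. Section 3 contains concluding remarks, and the Appendix contains the proofs.

## 2. Semiparametric Least Squares Estimator

### 2.1. Estimation

Let $(T_i,\delta_i,Z_i)$, $i\le n$, be i.i.d. copies of $(T,\Delta,Z)$, with law $\mathrm P$ and empirical measure $\mathbb P_n$. An SLS estimator $(\hat\beta,\hat F)$ is any measurable minimizer of
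$$\sum_{i=1}^n\{\delta_i-F(T_i-\beta'Z_i)\}^2 \tag{2}$$
over $\beta$ in a set $\mathbb B_1\subset\mathbb R^d$ and nondecreasing $F:\mathbb R\to[0,1]$. Restricting $F$ to distribution functions gives the same fitted values. As in [14], $\hat F$ is extended as a constant on each side of the range of the $T_i-\hat\beta'Z_i$.

Write $U=T-\beta_0'Z$ for the index, and $[U_L,U_U]$ for the convex hull of its support. Put $g_0(t,z)=F_0(t-\beta_0'z)$ and $\hat g(t,z)=\hat F(t-\hat\beta'z)$. We use the following conditions.

**(B1)** $\beta_0\in\mathbb B_1$, and $\varepsilon$ is independent of $(T,Z)$.

**(B2)** $T$ is bounded and $\|Z\|\le R$. For some $\kappa>0$, $F_0(v)-F_0(u)\ge\kappa(v-u)$ whenever $U_L\le u\le v\le U_U$.

**(B3)** $U$ has a Lebesgue density $p$, and $E\,\mathrm{var}(Z\mid U)$ is positive definite.

**(B4)** On an interval $[u_1,u_2]$, $p$ is bounded away from zero and $F_0$ is Lipschitz.

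Conditions B1 and B2 follow from assumptions A1–A5 of [14]. Conditions B3 and B4 are additional. They take the place of the unspecified regularity conditions for which [14] refers to Shen [17]. Some such conditions are needed, since A1–A5 allow a constant covariate and gaps in the support of $U$.

### 2.2. Pseudo-information calculation

Lemma 2 of [14] has two further hypotheses, I1 and I2, on the derivatives of $m=\{\Delta-F(T-\beta'Z)\}^2$. They ask for a direction $a^*$ with $\mathrm P[m_{12}(a)-m_{22}(a^*,a)]=0$ for all perturbations $a$ of $F_0$, and for the resulting sandwich matrix $I^*$ to be finite and nonsingular.

The second derivatives printed in [14] all carry the factor $\Delta-F_0(U)$. They therefore have mean zero, which would leave $I^*$ undefined in every model. We read I1 and I2 with the actual derivatives. With $f=F_0'$, these satisfy
$$\mathrm Pm_{11}=2E[f^2(U)ZZ'],\quad \mathrm Pm_{12}(a)=-2E[f(U)a(U)Z],\quad \mathrm Pm_{22}(a_1,a_2)=2E[a_1(U)a_2(U)].$$
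Thus $a^*(U)=-f(U)E(Z\mid U)$ and $I^*=G_1^{-1}G_2G_1^{-1}$, where
$$G_1=E[f^2(U)\,\mathrm{var}(Z\mid U)],\qquad G_2=E[F_0(U)\{1-F_0(U)\}f^2(U)\,\mathrm{var}(Z\mid U)].$$
In particular, the second half of B3 is already required by I2.

**Model E.** Let $d\ge1$, and let $\beta_0$ be an interior point of a compact set $\mathbb B_1$, with nonzero components. Put $T=U+\beta_0'Z$, where $U,Z,\varepsilon$ are independent and:

- $U$ is uniform on $[-0.4,0.4]$;
- $\|Z\|\le1$, $Z$ and $-Z$ have the same law, and $\Sigma=EZZ'$ is positive definite;
- $\varepsilon$ has finite variance and a smooth, even, positive density equal to $1$ on $[-0.4,0.4]$.

The covariate may be discrete or continuous. The design is bounded, and the error is centered and independent of it. On every compact interval, $F_0$, $1-F_0$ and $f$ are bounded away from zero. Hence A1–A5 of [14] hold. So do B1–B4, with $[u_1,u_2]=[U_L,U_U]$. Finally, $a^*=0$ and $I^*=E(1/4-U^2)\,\Sigma^{-1}$, so I1 and I2 hold.

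### 2.3. Asymptotic results

**Theorem 1** (Cube-root bounds). *There is a constant $C$, depending on the model, such that the following hold with probability tending to one.*

(a) *Under* B1, $\ \mathrm P(\hat g-g_0)^2\le Cn^{-2/3}$.

(b) *Under* B1–B3, $\ \|\hat\beta-\beta_0\|\le Cn^{-1/3}$.

(c) *Under* B1–B4, *with $\hat\rho=R\|\hat\beta-\beta_0\|$,*
$$\int_{u_1+\hat\rho}^{u_2-\hat\rho}\{\hat F(u)-F_0(u)\}^2\,du\le Cn^{-2/3}.$$

The parameter $\beta$ enters the minimization only through an ordering of the observations, and there are at most $n^{2d}$ orderings. For each one, summation by parts gives a bound that fails with probability $e^{-cn^{1/3}}$, so a union bound costs nothing. No preliminary consistency proof is needed.

Counting orderings goes back to Cover [8]. Dai, Song, Barber and Raskutti [9] use it in the monotone single index model, with a logarithmic loss. The use of a concentrated local supremum follows Chatterjee [6]. Part (b) compares discordant pairs, an idea familiar from rank estimation [12].

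**Theorem 2** (Failure of $\sqrt n$ consistency). *In Model* E, *every SLS estimator satisfies*
$$\lim_{n\to\infty}\Pr(\|\hat\beta-\beta_0\|>n^{-\gamma})=0\qquad\text{for }\gamma<4/9,$$
$$\liminf_{n\to\infty}\Pr(\|\hat\beta-\beta_0\|>n^{-\gamma})\ge\tfrac12\qquad\text{for }\gamma>4/9.$$
*In particular, $\sqrt n(\hat\beta-\beta_0)$ is not tight, and Lemma 2 of* [14] *is false.*

The argument in [14] assumes that $(\hat\beta,\hat F)$ nearly solves a score equation involving the derivative of $F$. But $\hat F$ is a step function, and the profiled criterion is piecewise constant in $\beta$. At $\beta_0+b$, we show that this criterion has a random component of size about $n^{1/3}\|b\|^{1/2}$, besides its drift of order $n\|b\|^2$. Balancing the two, in the manner of Kim and Pollard [13], gives $\|b\|=n^{-4/9}$.

**Corollary** (Trimming is needed). *There is a model satisfying* A1–A5 *of* [14], *and* B1–B4 *with $[u_1,u_2]=[U_L,U_U]$, in which $\int_{U_L}^{U_U}(\hat F-F_0)^2$ is not $O_p(n^{-2/3})$.*

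So Lemma 1 of [14], which integrates over all of $[U_L,U_U]$, also needs a correction.

## 3. Concluding Remarks

Neither part of the main result of [14] holds as stated. The first part becomes true with the design conditions and trimming of Theorem 1. The second fails in smooth models with nonsingular information. The justification of the weighted bootstrap in [14] rests on the second part, and so does not stand.

Theorem 2 concerns Model E only. We expect the exponent $4/9$ for more general designs and for maximum likelihood, but we have not proved this. Nor have we derived a limit distribution.

## Appendix

Throughout, $n$ is large, $\ell=\log n$, and $c,C$ are positive constants that may change from line to line. An event is *overwhelming* if its complement has probability $O(n^{-D})$ for every $D$.

**Technical tools.** Besides elementary martingale and tail inequalities, we use three general results.

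**(T1)** ([5], Theorem 6.10.) Let $\xi$ have independent coordinates in $[0,1]$, and let $\phi$ be convex and $r$-Lipschitz for the Euclidean norm. Then $\Pr\{\phi(\xi)>E\phi(\xi)+x\}\le e^{-x^2/(2r^2)}$ for $x>0$.

**(T2)** (Vapnik and Chervonenkis; see [4], Theorem 5.1.) Let $\mathcal H$ be a class of sets with shatter function $s$. With probability at least $1-8e^{-x}$, all $H\in\mathcal H$ satisfy
$$|\mathbb P_mH-\mathrm PH|^2\le4\max(\mathbb P_mH,\mathrm PH)\{\log s(2m)+x\}/m.$$
We take $\mathcal H$ to be the intersections of at most four open or closed half-spaces in $\mathbb R^{d+2}$, so that $s$ grows polynomially. With $x=\ell^2$ and any $m\le2n$, the following event is overwhelming:
$$|m\mathbb P_mH-m\mathrm PH|\le C\big(\ell\sqrt{m\mathrm PH}+\ell^2\big)\quad\text{for all }H\in\mathcal H. \tag{3}$$

**(T3)** Let $\xi_1,\dots,\xi_k$ be centered and 1-dependent, and let $\tau^2=\mathrm{var}\sum\xi_j>0$. For $q\ge2$,
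$$\Big\|\sum\xi_j\Big\|_{L_q}^2\le C_q\sum\|\xi_j\|_{L_q}^2.$$
This is the Marcinkiewicz–Zygmund inequality, applied to the odd and even terms separately. Also, the Kolmogorov distance between the law of $\sum\xi_j/\tau$ and $N(0,1)$ is at most $C\tau^{-3}\sum E|\xi_j|^3$ ([7], Theorem 2.6).

### Proof of Theorem 1

**Fitted probabilities.** Condition on the design. Put $\mu_i=g_0(T_i,Z_i)$ and $e_i=\delta_i-\mu_i$. Fix any ordering of the observations, relabel them accordingly, and define
$$K_r=\{x:0\le x_1\le\dots\le x_n\le1,\ \|x-\mu\|\le r\},\qquad W_r=\sup_{x\in K_r}\langle e,x-\mu\rangle.$$
The vector $\mu$ need not be monotone in this ordering. We claim that, if $K_r$ is nonempty,
$$EW_r\le12n^{1/3}+20rn^{1/6}. \tag{4}$$

Split the indices into $k\le2n^{1/3}$ consecutive blocks with lengths between $m=\lfloor n^{2/3}\rfloor$ and $2m$. Let $M_j$ be the largest absolute partial sum of $e$ in block $j$. Doob's inequality gives $EM_j^2\le2m$.

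Fix $y\in K_r$, and for $x\in K_r$ put $h=x-y$. Denote block means by bars, with the conventions $\bar x_0=\bar y_0=0$ and $\bar x_{k+1}=\bar y_{k+1}=1$. The numbers $v_j=\bar y_{j+1}-\bar y_{j-1}$ are nonnegative and sum to at most $2$.

By monotonicity, $x$ varies by at most $\bar x_{j+1}-\bar x_{j-1}$ in block $j$, and $y$ by at most $v_j$. So the total variation of $h$ in that block is at most $2v_j+\bar h_{j+1}-\bar h_{j-1}$. Summation by parts, the Cauchy–Schwarz inequality and $\sum\bar h_j^2\le4r^2/m$ give
$$\langle e,h\rangle\le\sum_jM_j\big(4v_j+|\bar h_j|+2|\bar h_{j-1}|+2|\bar h_{j+1}|\big)\le4\sum_jv_jM_j+10r\Big(\sum_jM_j^2/m\Big)^{1/2}.$$
Since $E\langle e,y-\mu\rangle=0$, we get $EW_r\le8\sqrt{2m}+10r\sqrt{2k}$, which proves (4).

The vector $\hat x$ of fitted values is monotone in the ordering of the $T_i-\hat\beta'Z_i$, with ties broken by index. As $\beta$ varies, this ordering is constant on each face of an arrangement of at most $\binom n2$ hyperplanes in $\mathbb R^d$. There are at most $\{2\binom n2+1\}^d\le n^{2d}$ faces.

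Minimality gives $\|\hat x-\mu\|^2\le2\langle e,\hat x-\mu\rangle$. Suppose that the integer $r=\lceil\|\hat x-\mu\|\rceil\le n$ is at least $100n^{1/6}$. Then, for one of these orderings,
$$W_r\ge(r-1)^2/2>EW_r+r^2/4.$$
For a fixed ordering and a fixed $r$, $W_r$ is a convex $r$-Lipschitz function of $\delta$. By T1, the displayed event has probability at most $e^{-r^2/32}$. A union bound over orderings and integers $r$ yields
$$\Pr\{\mathbb P_n(\hat g-g_0)^2>10^4n^{-2/3}\}\le n^{2d+1}e^{-300n^{1/3}}.$$

To pass from $\mathbb P_n$ to $\mathrm P$, write
$$(\hat g-g_0)^2=2\iint_{0<a<a'<1}\big(1\{\hat g\le a,\ g_0>a'\}+1\{g_0\le a,\ \hat g>a'\}\big)\,da\,da'.$$
These sets belong to $\mathcal H$, and (3) implies $\mathrm PH\le2\mathbb P_nH+C\ell^2/n$. Integrating proves (a).

**Regression parameter.** Take $p=0$ outside $[U_L,U_U]$. Choose a bounded measurable $\zeta$ such that $\zeta(u,\cdot)$, under Lebesgue measure on $(0,1)$, has the law of $Z$ given $U=u$. For a unit vector $\theta$, put
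$$\Gamma(t,s,\theta)=\iiint\min\{p(u),p(u+t)\}\,1\{\theta'[\zeta(u+t,y)-\zeta(u,x)]>s\}\,dx\,dy\,du.$$
By B3, $\Gamma(0,0,\theta)>0$ for every $\theta$.

There is an $s>0$ such that $\Gamma(t,s,\theta)\ge s$ for all $t\in[0,s]$ and all $\theta$. Otherwise $\Gamma$ would tend to zero along some sequence $(t_j,s_j,\theta_j)\to(0,0,\theta)$. Translation is continuous in $L_1$ on bounded sets, so along a subsequence the translates of $p$ and $\zeta$ converge almost everywhere. Fatou's lemma would then give $\Gamma(0,0,\theta)=0$.

Suppose that $b=\hat\beta-\beta_0\ne0$. Take $\theta=b/\|b\|$ and $t=s\min(\|b\|,1)$. Two values $(u,z_1)$ and $(u+t,z_2)$ of $(U,Z)$ that are counted by $\Gamma$ satisfy $u+t-b'z_2<u-b'z_1$. From the first to the second, $\hat g$ does not increase, while $g_0$ increases by at least $\kappa t$. The two values of $(\hat g-g_0)^2$ therefore sum to at least $\kappa^2t^2/2$. Integrating gives
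$$\kappa^2s^3\min(\|b\|,1)^2\le4\,\mathrm P(\hat g-g_0)^2,$$
and (b) follows from (a).

**Error distribution.** Since $\hat F(U-\hat\rho)\le\hat g\le\hat F(U+\hat\rho)$,
$$\int\Big[\{\hat F(u-\hat\rho)-F_0(u)\}_+^2+\{F_0(u)-\hat F(u+\hat\rho)\}_+^2\Big]p(u)\,du\le\mathrm P(\hat g-g_0)^2.$$
For $v\in[u_1+\hat\rho,u_2-\hat\rho]$, the Lipschitz condition gives
$$|\hat F(v)-F_0(v)|\le\{\hat F(v)-F_0(v+\hat\rho)\}_++\{F_0(v-\hat\rho)-\hat F(v)\}_++C\hat\rho.$$
Square and integrate. The lower bound on $p$, together with (a) and (b), proves (c). ∎

### Proof of Theorem 2

Put $V=U+1/2$. Then $V$ is uniform on $[0.1,0.9]$, $E(\Delta\mid V)=V$, and $Z$ is independent of $(V,\Delta)$. Set
$$w=n^{-1/3}\ell,\qquad J_0=[0.1+w,\,0.9-w],\qquad J_1=[0.1+6w,\,0.9-6w].$$

Until the last step, we use the first $N$ terms of an i.i.d. sequence of observations, where $N$ is an independent Poisson variable with mean $n$. The $V_i$ then form a Poisson process of rate $\bar n=5n/4$ on $[0.1,0.9]$.

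For $\|b\|\le w$, put $V_i^b=V_i-b'Z_i\in(0,1)$. The profiled criterion at $\beta_0+b$ is
$$S(b)=\min_F\sum_i\{\delta_i-F(V_i^b)\}^2.$$
We study it through the level sets of the isotonic fit, a classical device (see Groeneboom [10]). For $a,t\in[0,1]$, define
$$A_b(a,t)=\sum_i(a-\delta_i)\big(1\{V_i^b>t\}-1\{V_i^b>a\}\big),$$
and put
$$M_b(a)=\min_{|t-a|\le3w}A_b(a,t),\qquad Q(b)=2\int_{J_1}\{M_b(a)-M_0(a)\}\,da.$$

*Invariance.* For $v\in J_0$, the Poisson process $(V_i^b,\delta_i)$ has intensity $\bar nE(v+b'Z)=\bar nv$ at $(v,1)$, and $\bar n(1-v)$ at $(v,0)$. Its law over $J_0$ therefore does not depend on $b$.

*The good event.* Let $\#H$ be the number of observations in $H$. Let $\Omega$ be the event that
$$|N-n|\le\ell\sqrt n,\qquad\sum Z_iZ_i'\ge n\Sigma/2,\qquad\Big\|\sum(\delta_i-V_i)Z_i\Big\|\le\ell\sqrt n,$$
and
$$|\#H-E\#H|\le C\big(\ell\sqrt{E\#H}+\ell^2\big)\quad\text{for all }H\in\mathcal H. \tag{5}$$
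This event is overwhelming, by the Poisson tail bound and, given $N$, by Hoeffding's inequality and (3). For a variable bounded by $CN$, the complement of $\Omega$ contributes $O(n^{-D})$ to each moment, for every $D$. We use this below without comment.

For $\|b\|,\|\tilde b\|\le w$, the difference $A_b(a,t)-A_{\tilde b}(a,t)$ is a combination of eight counts $\#H$, with coefficients in $[-1,1]$. Each count has mean at most $\bar n\|b-\tilde b\|$. By invariance, the difference has mean zero when $a,t\in J_0$. Hence, on $\Omega$,
$$|A_b(a,t)-A_{\tilde b}(a,t)|\le C\ell^2\big(1+n\|b-\tilde b\|\big)^{1/2}\qquad(a,t\in J_0). \tag{6}$$

**Lemma A** (Decomposition). *On $\Omega$, uniformly in $\|b\|\le w$,*
$$S(b)-S(0)=\sum_i(b'Z_i)^2+Q(b)+O\big(\ell\sqrt n\,\|b\|+\ell^3\big). \tag{7}$$
*Moreover, on $\Omega$, the smallest minimizer $t_a$ of $A_b(a,\cdot)$ on $[0,1]$ satisfies $|t_a-a|\le3w$ for all $a\in J_1$.*

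**Proof.** For $x\in[0,1]$,
$$(\delta-x)^2=\delta^2+2\int_0^1(a-\delta)1\{x>a\}\,da. \tag{8}$$
We first deduce that
$$S(b)=\sum_i(\delta_i-V_i^b)^2+2\int_0^1A_b(a,t_a)\,da. \tag{9}$$
Each set $\{i:F(V_i^b)>a\}$ has the form $\{i:V_i^b>t\}$, which gives the inequality "$\ge$". For $a<a'$, the function $A_b(a',\cdot)-A_b(a,\cdot)$ is nonincreasing, so $t_a\le t_{a'}$. Hence $F_b(v)=\int_0^11\{t_a<v\}\,da$ satisfies $1\{F_b(v)>a\}=1\{v>t_a\}$ for almost every $a$. Thus $F_b$ attains equality in (9).

Next, let $\bar n\nu$ be the expected number of $V_i^b$ between $a$ and $t$. Let $x_a$ be the distance from $a$ to $[0.1-w,0.9+w]$. The intensity of the $V_i^b$ vanishes outside this interval and is at most $\bar n$. Also, $|E(\Delta\mid V^b=v)-v|\le w$. Therefore $EA_b(a,t)\ge\bar n\nu(x_a+\nu/2-w)$, and by (5),
$$A_b(a,t)\ge\bar n\nu(x_a+\nu/2-w)-C\ell\sqrt{n\nu}-C\ell^2. \tag{10}$$
Since $nw^3=\ell^3$, the right side is positive when $\nu\ge3w$. But $A_b(a,a)=0$, so every minimizer has $\nu<3w$. For $a\in J_1$, this gives $|t_a-a|\le3w$ and $A_b(a,t_a)=M_b(a)$.

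For all $a$, (10) now gives $-Cnw^2\le A_b(a,t_a)\le0$. When $x_a\ge2w$, it also gives $A_b(a,t_a)\ge-C\ell^2/x_a$. So the levels $a\notin J_1$ contribute $O\{nw^3+\ell^2\log(1/w)\}=O(\ell^3)$ to (9). Expanding the square in (9) proves (7). ∎

**Lemma B** (Upper bound on the fluctuations). *For $\|b\|\le w$, $Q(b)$ is a sum of $O(1/w)$ centered 1-dependent variables $\xi_j$ with*
$$\|\xi_j\|_{L_q}\le C_qw\ell^2(1+n\|b\|)^{1/2}\qquad(q\ge2). \tag{11}$$
*For each $\eta>0$, the following event is overwhelming:*
$$|Q(b)|\le n^\eta\big(1+n^{1/3}\|b\|^{1/2}\big)\quad\text{for all }\|b\|\le w. \tag{12}$$

**Proof.** Cut $J_1$ into intervals with lengths between $9w$ and $18w$. Let $\xi_j$ be the contribution of the $j$th interval to $Q(b)$. It is centered, by invariance. It depends only on the observations with $V_i$ within $4w$ of that interval, which gives 1-dependence. The bound (11) follows from (6).

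By T3, $\|Q(b)\|_{L_q}\le C_qw^{1/2}\ell^2(1+n\|b\|)^{1/2}$. Apply Markov's inequality, with $q$ arbitrarily large, on a $1/n$-net of $\{\|b\|\le w\}$ having $O(n^d)$ points. By (6), moving to the nearest net point changes $Q$ by at most $C\ell^2$ on $\Omega$. This proves (12). ∎

The next lemma is the key step. It uses the fact that a monotone function of random signs has correlations with those signs equal to its influences. This is combined with the Cauchy–Schwarz inequality, as in O'Donnell and Servedio [16].

**Lemma C** (Lower bound on the fluctuations). *Fix a unit vector $\theta$ and $\alpha\in(4/9,1/2)$. Put $\rho=n^{-\alpha}$ and $b=\rho\theta$. Then*
$$\|S(b)-S(0)\|_{L_2}\ge c\,n^{1/3}\rho^{1/2}\ell^{-4}.$$

**Proof.** *Step 1: monotonicity in the signs.* Let $\mathcal G$ be generated by $N$ and the triples $(V_i,\delta_i,|\theta'Z_i|)$. By symmetry, we can write
$$\theta'Z_i=\sigma_i(2\delta_i-1)|\theta'Z_i|,$$
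where, given $\mathcal G$, the $\sigma_i$ are independent fair signs. (Use an extra coin when $\theta'Z_i=0$.)

Let $D_i$ be the decrease in $S(b)$ when $\sigma_i$ is replaced by $-1$. The replacement can only move a point with $\delta_i=1$ to the right, or a point with $\delta_i=0$ to the left. Neither move increases the loss of any nondecreasing $F$, so $D_i\ge0$.

The variable $S(b)-D_i-S(0)$ does not depend on $\sigma_i$, and $\sigma_iD_i=D_i$. Hence, for any $\mathcal G$-measurable set $\mathcal I$ of indices,
$$E\sum_{i\in\mathcal I}D_i=E\Big[\{S(b)-S(0)\}\sum_{i\in\mathcal I}\sigma_i\Big]\le\|S(b)-S(0)\|_{L_2}\,(E|\mathcal I|)^{1/2}. \tag{13}$$

We choose $\mathcal I$ to cover the possible jump locations of $F_b$. Put $h=\ell^3\sqrt{n\rho}$. Call a grid point $t\in\rho\mathbb Z\cap[0.1+2w,0.9-2w]$ *marked* if, for all $x\in[0,w]$,
$$\sum_{t<V_i\le t+x}(\delta_i-t+4w)\ge-h\qquad\text{and}\qquad\sum_{t-x<V_i\le t}(t+4w-\delta_i)\ge-h. \tag{14}$$
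Let $\mathcal I$ consist of those $i$ for which $V_i$ is within $2\rho$ of a marked point. This set is $\mathcal G$-measurable.

*Step 2: $\mathcal I$ is small.* Let $\Psi(x)$ be the right-continuous version of either sum in (14). Let $\pi$ be the probability that $\Psi\ge-h$ throughout $[0,w]$. The process $\Psi$ has independent increments and jumps at rate $\bar n$. Given its location, a jump $\chi$ satisfies $|\chi|\le1$, $E\chi\le5w$ and $E\chi^2\ge0.09$.

Take $\lambda=200w$. Since $e^{-y}\ge1-y+y^2/3$ for $|y|\le1$,
$$Ee^{-\lambda\chi}-1\ge-5w\lambda+0.03\lambda^2=200w^2.$$
Thus $\Lambda(x)=\log Ee^{-\lambda\Psi(x)}\ge200\bar nw^2x$. In particular, $\Lambda\ge0$ and $\Lambda(w)\ge\log2$.

Stop the martingale $e^{-\lambda\Psi(x)-\Lambda(x)}$ when $\Psi$ first falls below $-h$, or at $w$ if it does not. Optional stopping gives $1\le e^{\lambda(h+1)}(1-\pi/2)$. Hence $\pi\le2\lambda(h+1)\le Chw$.

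The two sums in (14) are independent, so each grid point is marked with probability at most $C(hw)^2$. There are $O(1/\rho)$ grid points, and on $\Omega$ each has at most $Cn\rho$ observations within distance $2\rho$. Therefore
$$E|\mathcal I|\le Cn(hw)^2=C\ell^8n^{4/3}\rho. \tag{15}$$

*Step 3: $\mathcal I$ covers the jumps.* Work on $\Omega$. Let $a\in J_1$, and let $t$ be a point of $\rho\mathbb Z$ nearest to $t_a$. By Lemma A, $|t-a|\le4w$. For $|s-t|\le w$,
$$A_0(a,s)\ge A_b(a,s)-\tfrac h3\ge A_b(a,t_a)-\tfrac h3\ge A_0(a,t_a)-\tfrac{2h}3\ge A_0(a,t)-h.$$
The first and third inequalities use (6), and the second uses minimality. The last uses (5): an increment of $A_0(a,\cdot)$ over an interval of length at most $\rho$ within $4w$ of $a$ has mean $O(n\rho w)=o(h)$, and deviates from its mean by $O(\ell\sqrt{n\rho})=o(h)$.

Taking $s=t\pm x$ and using $|t-a|\le4w$ gives (14). So $t$ is marked, and $\mathcal I$ contains every $i$ with $|V_i-t_a|\le\rho$.

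*Step 4: the total influence is large.* Choose $c_0\in(0,1)$ with $\Pr(\theta'Z>c_0)>0$. Suppose that $\delta_i=1$ and $\theta'Z_i>c_0$. Replacing $\sigma_i$ by $-1$ moves this point from $V_i-b'Z_i$ to $V_i+b'Z_i$. Keeping the fit $F_b$ fixed and using (8), we get
$$D_i\ge2\int_0^1(1-a)\,1\{V_i-b'Z_i\le t_a<V_i+b'Z_i\}\,da\ge\frac15\int_{J_1}1\{|V_i-t_a|\le c_0\rho\}\,da.$$
By Step 3 and (5), on $\Omega$,
$$\sum_{i\in\mathcal I}D_i\ge\frac15\int_{J_1}\#\{i:\delta_i=1,\ \theta'Z_i>c_0,\ |V_i-t_a|\le c_0\rho\}\,da\ge cn\rho.$$
All the $D_i$ are nonnegative, so the left side of (13) is at least $cn\rho$. Together with (15), this proves the lemma. ∎

**Completion of the proof.** Let $S_n$ and $Q_n$ be computed from the first $n$ observations. Since $\Pr(N=n)\ge cn^{-1/2}$, overwhelming events remain overwhelming after conditioning on $N=n$. Hence (7), (12) and the bound $\sum Z_iZ_i'\ge n\Sigma/2$ hold with overwhelming probability for the sample of size $n$.

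*The case $\gamma<4/9$.* We may assume that $\gamma>1/3$. For $n^{-\gamma}\le\|b\|\le w$, the drift in (7) is at least $cn\|b\|^2$, and
$$n\|b\|^2\ge n^{1/9},\qquad\frac{n\|b\|^2}{n^{1/3}\|b\|^{1/2}}\ge n^{2/3-3\gamma/2}.$$
The last exponent is positive. With $\eta$ small, (7) and (12) therefore give $S_n(b)>S_n(0)$ throughout this range. By Theorem 1(b), $\|\hat\beta-\beta_0\|\le w$ with probability tending to one. This proves the first assertion.

*The case $\gamma>4/9$.* Choose $4/9<\alpha<\min(\gamma,1/2)$. Take $b=\rho\theta$ as in Lemma C, and put $\tau^2=EQ(b)^2=\mathrm{var}\,Q(b)$. By (7),
$$\|S(b)-S(0)-Q(b)\|_{L_2}\le Cn\rho^2=o\big(n^{1/3}\rho^{1/2}\ell^{-4}\big),$$
where the last step uses $\alpha>4/9$. Lemma C thus gives
$$\tau\ge cn^{1/3-\alpha/2}\ell^{-4},\qquad n\rho^2=o(\tau).$$
By (11), $\tau^{-3}\sum E|\xi_j|^3\le Cn^{-1/6}\ell^{20}\to0$. By T3, $Q(b)/\tau\to_dN(0,1)$.

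With probability tending to one, the Poisson sample and the fixed sample differ by $m\le\ell\sqrt n$ observations, which are i.i.d. given $N$. Consider their contributions to $A_b(a,t)$ and $A_0(a,t)$, for $a\in J_1$ and $|t-a|\le3w$. These have mean $O(mw^2)$. By (3), they are uniformly
$$O_p\big(mw^2+\ell\sqrt{mw}+\ell^2\big)=O_p(n^{1/12}\ell^2).$$
Since $\alpha<1/2$, it follows that $Q_n(b)-Q(b)=o_p(\tau)$. By (7),
$$\{S_n(b)-S_n(0)\}/\tau\to_dN(0,1).$$

On the other hand, $\gamma>\alpha$, so (7) and (12) with $\eta$ small give
$$\sup_{\|\tilde b\|\le n^{-\gamma}}|S_n(\tilde b)-S_n(0)|=O_p\big(n\rho^2+n^\eta+n^{\eta+1/3-\gamma/2}\big)=o_p(\tau).$$
Consequently,
$$\Pr\Big\{S_n(b)<\inf_{\|\tilde b\|\le n^{-\gamma}}S_n(\tilde b)\Big\}\to\frac12.$$
For large $n$, $\beta_0+b\in\mathbb B_1$. So on this event no minimizer lies within $n^{-\gamma}$ of $\beta_0$, which proves the second assertion. Any $\gamma\in(4/9,1/2)$ shows that $\sqrt n(\hat\beta-\beta_0)$ is not tight. ∎

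### Proof of the Corollary

Start from Model E with $d=1$ and $Z=\pm1$. Replace $Z$ by $Z+2$, and add $2\beta_0$ to $T$ and $Y$. The listed assumptions still hold. For each $\beta$, all the values $T_i-\beta Z_i$ shift by the same amount. The profiled criterion is therefore unchanged, and the conclusion of Theorem 2 holds for $b=\hat\beta-\beta_0$.

Consider the event that, in each of the groups $Z=1$ and $Z=3$, the smallest $U_i$ has $\delta_i=0$ and the largest has $\delta_i=1$. Its probability tends to $0.9^4>0.65$. On this event, $\hat F$ equals $0$ at the smallest fitted index and $1$ at the largest.

If $b>0$, all the fitted indices $U_i-bZ_i$ are at most $U_U-b$. If $b<0$, they are all at least $U_L+|b|$. In either case, the constant extension gives $|\hat F-F_0|\ge0.1$ on a subinterval of $[U_L,U_U]$ of length $\min(|b|,0.8)$. Theorem 2 with $\gamma=1/2$ now yields
$$\liminf_{n\to\infty}\Pr\Big\{\int_{U_L}^{U_U}(\hat F-F_0)^2\ge0.01\,n^{-1/2}\Big\}\ge0.15.\qquad∎$$
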